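# Minimax-Optimal Multi-Task Imitation Learning for Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to imitate a linear controller that shares a $k$-dimensional representation with $H$ source controllers. Zhang et al. (2023) bounded the imitation gap of a non-convex empirical risk minimizer by $\tilde O\big(\frac{kn_x}{HN_{\rm shared}}+\frac{kn_u}{N_{\rm target}}\big)$. Here $n_x$ and $n_u$ are the state and input dimensions, and $N_{\rm shared}\ge N_{\rm target}$ count the samples per source task and for the target. In the same model, we give a polynomial-time method that attains
$$O\Big(\frac{\min\{k,n_u\}\,n_x}{HN_{\rm shared}}+\frac{kn_u}{N_{\rm target}}\Big),$$
and we prove a matching lower bound. The excess risk bound has no logarithmic factor, condition number, mixing time or eigengap. The system-dependent factor in the sample requirement is at most the square root of the earlier one. The main tool is a least squares estimator with complex weights, whose bias under feedback is exponentially small.

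**Keywords:** imitation learning, representation learning, minimax rates, bias reduction

## 1 Introduction

Imitation learning (IL) fits a controller to demonstrations by an expert. When demonstrations of the target task are scarce, one can first learn features from related source tasks, and then spend the target data on a small number of weights.

Zhang et al. (2023) quantified this benefit for linear systems. Their bound charges the source data for all $kn_x$ parameters of the representation. It assumes an exact solution of a non-convex problem, and no lower bound on the sample complexity accompanies it. We show that this parameter count is too pessimistic, and we identify the correct rate.

**Theorem 1.1 (main result, informal).** *Suppose the source tasks cover the target task, and each has at least as much data as the target. After a burn-in, a polynomial-time method satisfies, with high probability,*
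$$\text{tracking error}\lesssim\frac{\min\{\text{rep. dim.},\text{input dim.}\}\times\text{state dim.}}{\#\text{ source datapoints}}+\frac{\text{rep. dim.}\times\text{input dim.}}{\#\text{ target datapoints}}.$$
*In the worst case, no method improves on this by more than a constant factor.*

The target controller uses at most $\min\{k,n_u\}$ directions of the representation. We learn all directions equally well, without knowing which will be used, and so pay only for those. With a single input, this saves a factor of $k$ in the first term.

Two features of IL make this difficult. First, the label noise drives future states, so least squares is biased, and pooling tasks does not average the bias away. Second, every task has its own state covariance, and the target covariance is unavailable during pre-training. It is therefore unclear in which geometry to extract principal directions.

Our contributions are the following.

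- We remove the bias with complex sample weights, and select the geometry by a convex program (§3.1).
- We prove the improved excess risk bound (§3.2), and carry it to closed loop under a weaker condition than before (§3.3).
- We prove a lower bound that also matches the dependence on the task-relatedness parameters (§3.4).

### 1.1 Related Work

**Multi-task learning from trajectories:** The closest work is Zhang et al. (2023), whose model and relatedness measures we adopt. Zhang et al. (2024a) give an efficient iterative method. It needs a good initialization, and its error bound involves mixing times, condition numbers and logarithms. Zhang et al. (2024b) treat nonlinear representations and, under different assumptions, need fewer samples per task. Their rate retains the full complexity of the representation class.

**Sample complexity of multi-task regression:** The basic guarantees are due to Du et al. (2021) and Tripuraneni et al. (2021). For well-conditioned regression problems, Niu et al. (2024), Tian et al. (2025) and Ding et al. (2026) save a factor of $k$ over these, up to logarithms. Cai et al. (2026) give sharp rates for estimating the shared subspace. Thus the possibility of such a saving is known for regression. To our knowledge, these results do not cover covariates driven by the label noise. We also need neither an eigengap nor two-sided covariance bounds. The square-root term in Theorem 3.1 has counterparts in Cai and Zhang (2018) and Niu et al. (2024). We borrow from the latter the use of random task weights in the lower bound.

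**Bias reduction:** Bias from dynamics is a classical issue for panel data, where it is treated by jackknife methods (Dhaene and Jochmans, 2015). See Chang and Kuchibhotla (2026) for higher-order debiasing in high dimensions. Cancelling bias with imaginary noise goes back at least to Stefanski (1989). Our weights are the complex step sizes known to raise the order of Euler's method (George et al., 2021, and references there). We have not seen them used as regression weights.

## 2 Problem Formulation

### 2.1 Multi-Task Imitation Learning

Tasks $1,\dots,H$ are the sources, and task $H+1$ is the target. The learner sees $N_1$ trajectories from each source and $N_2$ from the target. All trajectories are independent, and each consists of $T$ state/input pairs.

Pre-training uses the source data alone to produce a matrix $\hat\Phi$. Fine-tuning then computes
$$\hat F=\arg\min_F\sum_{(x,u)\in\text{target data}}\|F\hat\Phi x-u\|^2,\qquad \hat K=\hat F\hat\Phi. \tag{1}$$

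### 2.2 System and Data Assumptions

In task $h$,
$$x[t+1]=Ax[t]+Bu[t]+w[t],\qquad u[t]=K^{(h)}x[t]+z[t].$$
The noises $w[t]\sim\mathcal N(0,\Sigma_w^{(h)})$ and $z[t]\sim\mathcal N(0,\sigma^2I)$ are all independent, with $\Sigma_w^{(h)}\succ0$ and $\sigma>0$. Each $A_h=A+BK^{(h)}$ has spectral radius below one. Trajectories start in the stationary law $\mathcal N(0,\Sigma_h)$, where
$$\Sigma_h=A_h\Sigma_hA_h^\top+\sigma^2BB^\top+\Sigma_w^{(h)}.$$
The experts factor as $K^{(h)}=F_\star^{(h)}\Phi_\star$, with $\Phi_\star\in\mathbb R^{k\times n_x}$ and $2k\le n_x$. The learner knows $k$, but none of the system or noise parameters. The excess risk is
$$\mathrm{ER}(\hat K)=\tfrac12\|(\hat K-K^{(H+1)})\Sigma_{H+1}^{1/2}\|_F^2.$$

### 2.3 Notation

Put $n_1=N_1T$, $n_2=N_2T$, $m=Hn_u$ and $r=\min\{k,n_u\}$. The matrix $M\in\mathbb R^{m\times n_x}$ stacks $K^{(1)},\dots,K^{(H)}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\kappa$ for the condition number, and $\mathcal J(A)=\sum_{t\ge0}\|A^t\|$. The symbols $\lesssim$ and $C$ refer to universal constants. A hypothesis $a\gtrsim b$ requires a sufficiently large universal constant. **For complex matrices, $\top$ is the transpose without conjugation.**

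## 3 Sample Complexity of Multi-Task Imitation Learning

Three quantities enter our bounds.

**Definition 3.1 (coverage; Du et al., 2021).** Let $c>0$ be the largest number with $\Sigma_h\succeq c\,\Sigma_{H+1}$ for all $h\le H$.

**Assumption 3.1 (the sources span the target).** $K^{(H+1)}=WM$, where $W=K^{(H+1)}M^\dagger$.

When $M$ has rank $k$, this assumption is automatic, and the diversity condition of Zhang et al. (2023) reads $\|W\|^2\le\nu/H$ with $\nu=O(1)$. Our bound depends on $\|W\|_F^2$. This is at most $r\|W\|^2$, because $W$ has rank at most $r$.

**Definition 3.2 (correlation time).** $\tau_h=\mathcal J(\Sigma_h^{-1/2}A_h\Sigma_h^{1/2})$.

This quantity does not depend on the state coordinates, and $1\le\tau_h\le\mathcal J(A_h)\sqrt{\kappa(\Sigma_h)}$.

### 3.1 Pre-Training: Least Squares with Complex Weights

The method has one integer parameter $\ell$. Put $L=4\ell$, and define $\beta_1,\dots,\beta_L\in\mathbb C$ by
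$$\prod_{j=1}^L(1+\beta_jt)=\sum_{i=0}^L\frac{t^i}{i!}. \tag{2}$$

**Step 1 (blocks).** Form $L$ identically distributed blocks of equal size $b$ from each source task.

- If $N_1\ge L$, each block consists of $\lfloor N_1/L\rfloor$ whole trajectories.
- Otherwise, put $b=\lfloor T/(2\lceil L/N_1\rceil)\rfloor$. Cut each trajectory into segments of length $b$, keep every second segment, and use the first $L$ kept segments.

In both cases $Lb\ge n_1/8$ once $n_1\ge4L$. A sample $t$ in block $j$ gets weight $\omega_t=\beta_j/b$. Unused samples get weight zero.

**Step 2 (regression).** With sums running over the samples of task $h$, compute
$$\hat K^{(h)}=\Big(\sum_t\omega_tu_tx_t^\top\Big)\Big(\sum_t\omega_tx_tx_t^\top\Big)^{-1},\qquad \hat\Omega_h=\Big(\frac1{n_1}\sum_tx_tx_t^\top\Big)^{-1}.$$
Then form the real symmetric matrix $\hat G=\operatorname{Re}\sum_{h=1}^H\hat K^{(h)\top}\hat K^{(h)}$.

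**Step 3 (geometry).** For a probability vector $\pi\in\mathbb R^H$, let $\hat\Omega_\pi=\sum_h\pi_h\hat\Omega_h$. Let $\mu_1(\pi)\ge\mu_2(\pi)\ge\cdots$ be the eigenvalues of the problem $\hat Gv=\mu\hat\Omega_\pi v$. If $\hat G$ has fewer than $2k$ positive eigenvalues, choose any $\hat\pi$. Otherwise choose $\hat\pi$ with
$$f(\hat\pi)\le\min_\pi f(\pi)+2k,\qquad f(\pi)=\sum_{j=1}^{2k}\log\mu_j(\pi). \tag{3}$$
Return $\hat\Phi=[v_1,\dots,v_{2k}]^\top\hat\Omega_{\hat\pi}$, where the $v_j$ are leading $\hat\Omega_{\hat\pi}$-orthonormal eigenvectors.

Problem (3) is convex and takes $O(H^2)$ eigendecompositions (Lemma B.4). The method thus runs in polynomial time in exact arithmetic.

The weights work because $\sum_j\beta_j=1$, while $\sum_j\beta_j^i=0$ for $2\le i\le L$. A weighted average of independent blocks therefore has the same first $L$ moments as a constant. This removes the bias of $\hat K^{(h)}$ and of $\hat K^{(h)\top}\hat K^{(h)}$ together.

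### 3.2 Excess Risk Bound: Paying Only for the Directions the Target Uses

**Theorem 3.1 (target task excess risk).** *Let Assumption 3.1 hold, and fix $\delta\in(0,1)$. Put $d=n_x+\log(1/\delta)$ and $\bar d=n_x+n_u+\log(H/\delta)$. Suppose $\ell\ge\log\bar d$ and*
$$N_1T\gtrsim\max_{h\le H}\tau_h\,(\bar d+\ell^2),\qquad N_2T\gtrsim\tau_{H+1}\,(k+\log(1/\delta)).$$
*Then, with probability at least $1-\delta$, the method is well defined and*
$$\mathrm{ER}(\hat K)\lesssim\sigma^2\left(\|W\|_F^2\,\frac{d+\sqrt{Hn_ud}+He^{-\ell}}{cN_1T}+\frac{kn_u+\log(1/\delta)}{N_2T}\right). \tag{4}$$

The proof is in Appendices A and B. Two choices of $\ell$ are of interest.

**Corollary 3.1.** *In Theorem 3.1, suppose also that $n_u\le n_x$, $\delta\ge e^{-n_x}$ and $\|W\|^2\le\nu/H$.*

*(a) With $\ell=\lceil\log\bar d\rceil$, the source requirement is $N_1T\gtrsim\max_h\tau_h(n_x+\log(H/\delta))$, and*
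$$\mathrm{ER}(\hat K)\lesssim\sigma^2\left(\frac{\nu rn_x}{cHN_1T}+\frac{\nu rn_u}{cN_1T}+\frac{kn_u+\log(1/\delta)}{N_2T}\right). \tag{5}$$

*(b) With $\ell=\lceil\log\max\{\bar d,H\}\rceil$, the source requirement gains the additive term $\max_h\tau_h\log^2H$, and*
$$\mathrm{ER}(\hat K)\lesssim\sigma^2\left(\frac{\nu r\,(n_x+\sqrt{Hn_un_x})}{cHN_1T}+\frac{kn_u+\log(1/\delta)}{N_2T}\right). \tag{6}$$

Both parts follow from $\|W\|_F^2\le r\nu/H$ and $\log^2\bar d\lesssim\bar d$. Part (a) also uses $\sqrt{md}\le m+d$.

For comparison, Theorem 3.1 of Zhang et al. (2023) takes $\nu=O(1)$ and gives
$$\sigma^2\left(\frac{kn_x\log(N_1T\bar\lambda/\underline\lambda)}{cHN_1T}+\frac{kn_u+\log(1/\delta)}{N_2T}\right),$$
where $\bar\lambda$ and $\underline\lambda$ are the extreme eigenvalues of the source covariances. Its sample requirements have $\mathcal J(A_h)^2\kappa(\Sigma_h)\ge\tau_h^2$ where ours have $\tau_h$.

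Its proof also produces a term $kn_u/(cN_1T)$, which is absorbed into the target term. That step is valid when $N_2\lesssim cN_1$, and the middle term of (5) is then absorbed too. So (5) improves the source term by the factor $(k/r)\log(N_1T\bar\lambda/\underline\lambda)$, under weaker sample requirements.

### 3.3 Closed-Loop Guarantees: A Coordinate-Free Condition

Let $x_\star[t]$ and $\hat x[t]$ be fresh target trajectories under $K^{(H+1)}$ and $\hat K$. They share the initial state, drawn from $\mathcal N(0,\Sigma_{H+1})$, and the noises $w$ and $z$. Define
$$\mathcal J_B=\sum_{t\ge0}\|A_{H+1}^tB\|,\qquad g=\sum_{t\ge0}\|\Sigma_{H+1}^{-1/2}A_{H+1}^tB\|.$$

**Theorem 3.2 (target task tracking error).** *If $8g^2\,\mathrm{ER}(\hat K)\le1$, then $\hat K$ is stabilizing and*
$$\sup_t\mathbb E\|\hat x[t]-x_\star[t]\|^2\le8\mathcal J_B^2\,\mathrm{ER}(\hat K).$$
*Moreover, with probability at least $1-\delta'$ over the fresh trajectory,*
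$$\max_{t\le T}\|\hat x[t]-x_\star[t]\|^2\lesssim\mathcal J_B^2\log(2T/\delta')\,\mathrm{ER}(\hat K).$$
*The gains satisfy $\mathcal J_B\le\mathcal J(A_{H+1})\|B\|$ and $g\le\min\{\mathcal J_B\,\lambda_{\min}(\Sigma_{H+1})^{-1/2},\ \tau_{H+1}/\sigma\}$.*

The proof, in Appendix C, is the small-gain argument of Pfrommer et al. (2022) and Zhang et al. (2023), carried out in whitened coordinates. The first bound on $g$ recovers the hypothesis used by the latter. The second shows that $\mathrm{ER}\le\sigma^2/(8\tau_{H+1}^2)$ also suffices, and $\sigma$ cancels when this is combined with (4). Inserting (5) gives the upper bound in Theorem 1.1.

### 3.4 Lower Bound: The Rate Cannot Be Improved

**Theorem 3.3 (minimax lower bound).** *Let $n_x\ge2\max\{k,n_u\}$, $k\le Hn_u$ and $\nu,c,\sigma>0$. There is a system $(A,B)$ with the following property. For every estimator $\hat K$, even one that knows $(A,B)$ and the noise covariances, there is an instance satisfying Assumption 3.1, with coverage $c$, $\|W\|^2\le\nu/H$ and all $\tau_h\le2$, on which*
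$$\mathrm{ER}(\hat K)\ge\frac{\sigma^2}{C}\left(\min\left\{\frac{\nu r\,(n_x+\sqrt{Hn_un_x})}{cHN_1T},\ \frac{rn_x}{N_2T}\right\}+\frac{kn_u}{N_2T}\right) \tag{7}$$
*with probability at least $1/7$. On this instance, $\mathcal J_B=1$ and $\mathbb E\|\hat x[1]-x_\star[1]\|^2=2\,\mathrm{ER}(\hat K)$.*

The proof is in Appendix D. The second entry of the minimum is the parametric rate for a rank-$r$ controller learned from target data alone. Whenever the first entry is at most of that order, (6) and (7) agree up to a constant for fixed $\delta$. This includes the whole regime $\nu N_2\lesssim cN_1$, where (5) and (6) have the same order.

**Remark 3.1 (order $n_x$ samples per task are needed).** Appendix D also shows that, if $2(N_1+N_2)T<n_x-n_u$, every estimator has unbounded worst-case risk on this class. A substantially smaller per-task burn-in therefore needs further assumptions.

## 4 Conclusion and Future Work

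We have identified the minimax rate of multi-task linear IL in the regime where transfer helps, and attained it in polynomial time. The method returns $2k$ features, and we make no claim that empirical risk minimization has the same rate.

Several questions remain. Our source burn-in contains $n_u$, and our lower bound assumes $n_u\le n_x/2$, so heavily actuated systems are not settled. We do not know whether the dependence of the burn-in on $\tau_h$, or the $\log^2H$ term in Corollary 3.1(b), is optimal. Our proofs also rely on Gaussian noise and stationarity.

---

**Standard facts.** Below, $\xi$ is a standard Gaussian vector. See Vershynin (2018) for (F1)–(F3).

- **(F1)** If $\varphi$ is $1$-Lipschitz, then $\mathbb P(|\varphi(\xi)-\mathbb E\varphi(\xi)|>t)\le2e^{-t^2/2}$.
- **(F2)** (Hanson–Wright) With probability at least $1-2e^{-s}$, $|\xi^\top Q\xi-\operatorname{tr}Q|\lesssim\|Q\|_F\sqrt s+\|Q\|s$.
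- **(F3)** The unit ball of any norm on $\mathbb R^p$ has a $1/4$-net with at most $9^p$ points. The norm of a linear or bilinear map is at most twice its maximum over such nets.
- **(F4)** Let $q$ be a positive semidefinite quadratic form in a centered Gaussian vector, with $\mathbb Eq\le\mu$. Then $\mathbb Eq^2\le3\mu^2$ and $\mathbb Ee^{q/(4\mu)}\le\sqrt2$. This follows by diagonalizing $q$.
- **(F5)** Let $\varphi$ be a random function with $\mathbb Ee^{\varphi(v)}\le1$ for every $v$, and fix a law $\rho_0$. With probability at least $1-\delta$, every law $\rho$ satisfies $\int\varphi\,d\rho\le\mathrm{KL}(\rho\|\rho_0)+\log(1/\delta)$. This is the Donsker–Varadhan inequality, followed by Markov's inequality for $\int e^\varphi d\rho_0$.

## A Concentration Along Trajectories

Fix a task, drop its index, and consider $n$ samples from independent stationary trajectories. Put $\tilde x_t=\Sigma^{-1/2}x_t$, $\tilde z_t=z_t/\sigma$ and $\tilde A=\Sigma^{-1/2}(A+BK)\Sigma^{1/2}$. Then
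$$\|\tilde A\|\le1,\qquad\|\Sigma^{-1/2}B\|\le1/\sigma,\qquad\|\tilde A^j\|\le e^{1-j/(e\tau)}. \tag{8}$$
The first two bounds come from the Lyapunov equation. For the third, $\|\tilde A^i\|$ is nonincreasing in $i$, so $\|\tilde A^i\|\le\tau/(i+1)\le1/e$ at $i=\lfloor e\tau\rfloor$. Submultiplicativity then gives the claim.

The data are linear in a standard Gaussian vector $\xi$. Write $(v^\top\tilde x_t)_t=\Gamma_v\xi$ and $(a^\top\tilde z_t)_t=\Pi_a\xi$. For unit vectors $a$ and $v$,
$$\|\Gamma_v\|_F^2\le n,\qquad\|\Gamma_v\|^2\le2\tau,\qquad\|\Pi_a\|\le1. \tag{9}$$
For the middle bound, the entries of $\Gamma_v\Gamma_v^\top$ are $v^\top\tilde A^{|t-s|}v$ within a trajectory and zero across trajectories. Its absolute row sums are therefore at most $2\tau$.

The next lemma adds a gradient estimate to the approach of Jedra and Proutiere (2020).

**Lemma A.1.** *Let $(a,v)\mapsto Q_{a,v}$ be a bilinear map from $\mathbb R^p\times\mathbb R^{p'}$ to complex square matrices. Suppose $\|Q_{a,v}\|_F\le\alpha_1$ and $\|Q_{a,v}\|\le\alpha_2$ for unit $a,v$. Define the matrix $\Psi(\xi)$ and the number $\nabla_\Psi(\xi)$ by*
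$$a^\top\Psi(\xi)v=\xi^\top Q_{a,v}\xi-\operatorname{tr}Q_{a,v},\qquad\nabla_\Psi(\xi)=\sup_{\|a\|=\|v\|=1}\|(Q_{a,v}+Q_{a,v}^\top)\xi\|.$$
*For $s\ge\max\{p,p'\}$, with probability at least $1-e^{-s}$,*
$$\|\Psi(\xi)\|\lesssim\alpha_1\sqrt s+\alpha_2s,\qquad\nabla_\Psi(\xi)\lesssim\alpha_1+\alpha_2\sqrt s.$$
*Also, $\|\Psi(\xi)-\Psi(\xi')\|\le(\nabla_\Psi(\xi)+\nabla_\Psi(\xi'))\|\xi-\xi'\|$ for all $\xi,\xi'$.*

*Proof.* Splitting into real and imaginary parts gives $\|\Psi\|\le2\sup|a^\top\Psi v|$, over real unit vectors. For fixed $a,v$, apply (F2) to both parts. Apply (F1) to $\|(Q+Q^\top)\xi\|$, which is $2\alpha_2$-Lipschitz and has mean at most $2\alpha_1$. A union bound over the nets of (F3), at level $Cs$, gives both estimates. The last claim follows from
$$\xi^\top Q\xi-\xi'^\top Q\xi'=\tfrac12(\xi-\xi')^\top(Q+Q^\top)(\xi+\xi').\qquad\blacksquare$$

**Lemma A.2.** *Let $U$ be a fixed matrix with $p$ orthonormal columns. If $n\gtrsim\tau(p+\log(1/\delta))$, then with probability at least $1-\delta$,*
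$$\tfrac12I\preceq\tfrac1n\textstyle\sum_tU^\top\tilde x_t\tilde x_t^\top U\preceq\tfrac32I.$$

*Proof.* Apply Lemma A.1 to $Q_{a,v}=\Gamma_{Ua}^\top\Gamma_{Uv}/n$. By (9), we may take $\alpha_1=\sqrt{2\tau/n}$ and $\alpha_2=2\tau/n$. ∎

## B Guarantees for Pre-Training and Fine-Tuning

The hypotheses of Theorem 3.1 hold throughout this appendix.

**Lemma B.1 (the weights).** *The weights in (2) satisfy $\sum_j\beta_j=1$ and $|\beta_j|\le5/L$. Let $Y_1,\dots,Y_L$ be i.i.d. centered random vectors with all moments finite. Then $\mathbb EP(\sum_j\beta_jY_j)=P(0)$ for every polynomial $P$ of degree at most $L$.*

*Proof.* For $|t|\le L/5$, the right side of (2) differs from $e^t$ by at most
$$\frac{|t|^{L+1}e^{|t|}}{(L+1)!}\le(e/5)^{L+1}e^{L/5}<e^{-L/5}\le|e^t|,$$
because $e^{7/5}<5$. Its roots $-1/\beta_j$ thus lie outside this disc.

Taking logarithms near zero gives $\sum_j\log(1+\beta_jt)=t+O(t^{L+1})$. Hence $\sum_j\beta_j=1$ and $\sum_j\beta_j^i=0$ for $2\le i\le L$.

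Cumulants are multilinear, and additive over independent summands. So each joint cumulant of order $i$ of $\sum_j\beta_jY_j$ equals $\sum_j\beta_j^i$ times the corresponding cumulant of $Y_1$. These vanish for $1\le i\le L$. All moments of orders $1,\dots,L$ then vanish as well. ∎

Put $\varepsilon=\sigma/\sqrt{n_1}$ and $\Delta_h=(\hat K^{(h)}-K^{(h)})/\varepsilon$. For real $v$, define
$$q_h(v)=v^\top\Sigma_h^{-1}v,\qquad Y_h^\pm(v)=\|\operatorname{Re}\Delta_hv\|^2\pm\|\operatorname{Im}\Delta_hv\|^2.$$
Note that $Y_h^-(v)=v^\top\operatorname{Re}(\Delta_h^\top\Delta_h)v$.

**Lemma B.2 (one source task).** *There is an event $\mathcal G_h$, depending only on task $h$, of probability at least $1-\delta/(10H)$, on which $\hat K^{(h)}$ is defined. Conditionally on $\mathcal G_h$, for real $a,v$ and $q=q_h(v)$,*
$$\log\mathbb E\exp(a^\top\operatorname{Re}\Delta_hv)\le Ce^{-\ell}\|a\|\sqrt q+C\|a\|^2q. \tag{10}$$
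*Moreover, there is a universal $\theta_0>0$ such that, whenever $|\theta|q\le\theta_0$,*
$$\log\mathbb Ee^{\theta Y_h^+(v)}\le C|\theta|n_uq,\qquad\log\mathbb Ee^{\theta Y_h^-(v)}\le C|\theta|e^{-\ell}q+C\theta^2n_uq^2. \tag{11}$$

*Proof.* Drop $h$, and put $s_0=\bar d+8\ell$ and $\zeta=\sqrt{\tau/n_1}$. The sample requirement makes $\zeta\sqrt{s_0}$ smaller than any prescribed universal constant. Also $s_0\le9e^\ell$. Define
$$S=\sqrt{n_1}\sum_t\omega_t\tilde z_t\tilde x_t^\top,\qquad D=\sum_t\omega_t(\tilde x_t\tilde x_t^\top-I),\qquad\Theta=S(I+D)^{-1}.$$
Since $\sum_t\omega_t=1$, we have $\Delta=\Theta\Sigma^{-1/2}$.

*Step 1: $\Theta$ is Lipschitz on a likely event.* Both $S$ and $D$ are centered. They have the form in Lemma A.1, with
$$Q_{a,v}=\sqrt{n_1}\,\Pi_a^\top\operatorname{diag}(\omega)\Gamma_v\qquad\text{and}\qquad Q_{a,v}=\Gamma_a^\top\operatorname{diag}(\omega)\Gamma_v,$$
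respectively. We have $|\omega_t|\le5/(Lb)\le40/n_1$. By (9), $(\alpha_1,\alpha_2)\lesssim(1,\zeta)$ for $S$, and $(\alpha_1,\alpha_2)\lesssim(\zeta,\zeta^2)$ for $D$. For a suitable universal $C_1$, let
$$\mathcal G_0=\{\|S\|\le C_1\sqrt{s_0},\ \|D\|\le\tfrac13\},\qquad\mathcal G=\mathcal G_0\cap\{\nabla_S\le C_1,\ \nabla_D\le C_1\zeta\}.$$
Lemma A.1 gives $\mathbb P(\mathcal G^c)\le2e^{-s_0}\le\delta/(10H)$. For $\xi,\xi'\in\mathcal G$,
$$\Theta-\Theta'=(S-S')(I+D)^{-1}+S'(I+D)^{-1}(D'-D)(I+D')^{-1}.$$
Therefore $\|\Theta-\Theta'\|\lesssim(1+\zeta\sqrt{s_0})\|\xi-\xi'\|\lesssim\|\xi-\xi'\|$.

*Step 2: bias for independent blocks.* Let $\mathbb P'$ be the law under which the $L$ blocks keep their marginals but are independent. Lemma A.1 applies under $\mathbb P'$ with the same parameters. Put
$$P=S\sum_{i<2\ell}(-D)^i.$$
Under $\mathbb P'$, the pair $(S,D)$ is a $\beta$-weighted sum of i.i.d. centered vectors. The entries of $P$ and $P^\top P$ are polynomials in this pair, of degree at most $4\ell=L$ and without constant term. Lemma B.1 gives
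$$\mathbb E'P=0,\qquad\mathbb E'P^\top P=0.$$

For $s\ge s_0$, the bounds of Lemma A.1 are at most $s/s_0$ times their values at $s_0$. A standard exponential variable has $L^{8\ell}$ norm at most $8\ell\le s_0$. So the $L^{8\ell}(\mathbb P')$ norms of $\|S\|$ and $\|D\|$ are at most $C\sqrt{s_0}$ and $1/3$, respectively.

By Hölder's inequality, $\|S\|\|D\|^i$ has $L^4$ norm at most $C\sqrt{s_0}\,3^{-i}$ for $i<2\ell$. Hence $\|P\|$ has $L^4$ norm at most $C\sqrt{s_0}$. Since $\mathbb P'(\mathcal G_0^c)\le2e^{-8\ell}$, Cauchy–Schwarz gives
$$\mathbb E'\big[(\|P\|+\|P\|^2)\mathbf 1_{\mathcal G_0^c}\big]\lesssim s_0e^{-4\ell}.$$
On $\mathcal G_0$, we have $\|\Theta\|,\|P\|\lesssim\sqrt{s_0}$ and $\|\Theta-P\|\lesssim\sqrt{s_0}\,3^{-2\ell}$. Combining these facts,
$$\|\mathbb E'[\Theta\mathbf 1_{\mathcal G_0}]\|+\|\mathbb E'[\Theta^\top\Theta\mathbf 1_{\mathcal G_0}]\|\lesssim s_0e^{-2\ell}. \tag{12}$$

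*Step 3: bias for the actual blocks.* If $N_1\ge L$, the blocks are already independent. Otherwise, consider a block that starts at time $t$ and is not the first in its trajectory. The earlier blocks, $x[t-b]$, $x[t]$ and this block form a Markov chain, in that order.

Since $b\ge n_1/(32\ell)\gtrsim\tau\ell$, (8) gives $\|\tilde A^b\|\le e^{-4\ell}$. The mutual information between the block and its predecessors is thus at most
$$I(x[t-b];x[t])=-\tfrac12\log\det\big(I-\tilde A^b(\tilde A^b)^\top\big)\le n_xe^{-8\ell}.$$
By the chain rule and Pinsker's inequality, the law of the blocks is within total variation distance $\sqrt{2\ell n_x}\,e^{-4\ell}\le e^{-2\ell}$ of $\mathbb P'$.

The integrands in (12) are functions of the blocks and are bounded by $Cs_0$. So (12) also holds under $\mathbb P$, and with $\mathcal G$ in place of $\mathcal G_0$. Dividing by $\mathbb P(\mathcal G)\ge1/2$ gives
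$$\|\mathbb E[\Theta\mid\mathcal G]\|+\|\mathbb E[\Theta^\top\Theta\mid\mathcal G]\|\lesssim e^{-\ell}. \tag{13}$$

*Step 4: exponential moments.* A real Lipschitz function on $\mathcal G$ extends to the whole space with the same Lipschitz constant. Conditioning on $\mathcal G$ at most doubles the tail bound (F1). So, under the conditional law, the function minus its mean is sub-Gaussian, with parameter at most $C$ times its Lipschitz constant. With Step 1 and (13), this proves (10), and the same bound for $\operatorname{Im}\Delta$.

For (11), rescale so that $q=1$. Let $y$ be $\|\operatorname{Re}\Delta v\|$ or $\|\operatorname{Im}\Delta v\|$. Summing over coordinates gives $\mathbb Ey^2\lesssim n_u$. Also, $y-\mathbb Ey$ is $C$-sub-Gaussian. Write
$$y^2-\mathbb Ey^2=2(\mathbb Ey)(y-\mathbb Ey)+\big[(y-\mathbb Ey)^2-\operatorname{Var}y\big].$$
The first term is $C\sqrt{n_u}$-sub-Gaussian. The second is centered and $C$-sub-exponential. Hölder's inequality then gives $\log\mathbb Ee^{\theta(Y^\pm-\mathbb EY^\pm)}\le C\theta^2n_u$ for $|\theta|\le\theta_0$. Finally, $\mathbb EY^+\lesssim n_u$, and $|\mathbb EY^-|\lesssim e^{-\ell}$ by (13). ∎

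We now pool the tasks. Let $\Delta$ stack the $\Delta_h$, and put
$$\Xi=\operatorname{Re}(\Delta^\top\Delta),\qquad\Lambda=d+\sqrt{md}+He^{-\ell},\qquad|v|_*^2=\max_{h\le H}q_h(v).$$
The next proof uses the variational method for random quadratic forms (Audibert and Catoni, 2011; Oliveira, 2016). Its prior is chosen as in optimal design (Kiefer and Wolfowitz, 1960).

**Lemma B.3 (all source tasks).** *With probability at least $1-\delta/2$, the following both hold.*

*(a) For all $v$, $\|Mv\|^2\le2v^\top\hat Gv+C\varepsilon^2\Lambda|v|_*^2$.*

*(b) For some probability vector $\pi^\star$ and all $v\in\ker M$, $v^\top\hat Gv\le C\varepsilon^2\Lambda\sum_h\pi_h^\star q_h(v)$.*

*Proof.* Condition on $\bigcap_h\mathcal G_h$, which fails with probability at most $\delta/10$. The tasks remain independent. We use four further events, each failing with probability at most $\delta/10$.

*Step 1: the prior.* Let
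$$\mathcal X=\{X\succeq0:\operatorname{tr}(X\Sigma_h^{-1})\le1\text{ for all }h\le H\},$$
and let $X_0$ maximize $\log\det$ on this compact convex set. First-order optimality gives $\operatorname{tr}(X_0^{-1}X)\le n_x$ on $\mathcal X$. Put $\rho_X=\mathcal N(0,X_0+X)$, and write $\langle\cdot\rangle_X$ for integration over $v\sim\rho_X$. For $X\in\mathcal X$,
$$\mathrm{KL}(\rho_X\|\rho_0)\le\tfrac12\operatorname{tr}(X_0^{-1}X)\le n_x/2.$$

We have $\langle q_h\rangle_X\le2$. By (F4), $\langle q_h^2\rangle_X\le12$ and $\rho_X(q_h>\eta)\le2e^{-\eta/8}$. Let $\chi_h=\mathbf 1\{q_h\le\eta\}$. Since $Y_h^+$ is a positive semidefinite form in $v$, Cauchy–Schwarz and (F4) give
$$\langle(1-\chi_h)Y_h^+\rangle_X\le\sqrt6\,e^{-\eta/16}\langle Y_h^+\rangle_X. \tag{14}$$

*Step 2: a crude bound.* Take $\eta=32$ and $\theta=\theta_0/\eta$. By (11) and independence, (F5) applies to
$$\varphi=\sum_h\chi_h(\theta Y_h^+-C\theta n_uq_h).$$
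It gives $\sum_h\langle\chi_hY_h^+\rangle_X\lesssim m+d$ for all $X\in\mathcal X$. The factor in (14) is below $1/2$, so
$$\sum_h\langle Y_h^+\rangle_X\lesssim m+d\qquad\text{for all }X\in\mathcal X. \tag{15}$$

*Step 3: the refined bound.* Now take $\eta=32(1+\sqrt{m/d})$ and $\theta=\theta_0/\eta$. Apply (F5), once for each sign, to
$$\varphi=\sum_h\chi_h\big(\pm\theta Y_h^--C\theta e^{-\ell}q_h-C\theta^2n_uq_h^2\big).$$
For all $X\in\mathcal X$, this gives
$$\Big|\sum_h\langle\chi_hY_h^-\rangle_X\Big|\lesssim He^{-\ell}+\theta m+d/\theta\lesssim\Lambda.$$
Since $|Y_h^-|\le Y_h^+$, (14) and (15) bound the truncated part by $Ce^{-2\sqrt{m/d}}(m+d)\lesssim d$. Thus $|\operatorname{tr}((X_0+X)\Xi)|\lesssim\Lambda$ on $\mathcal X$. Subtracting the case $X=0$ and rescaling,
$$|\operatorname{tr}(X\Xi)|\le C\Lambda\max_h\operatorname{tr}(X\Sigma_h^{-1})\qquad\text{for all }X\succeq0. \tag{16}$$

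*Step 4: the two claims.* Expanding $\hat G$,
$$v^\top\hat Gv=\|Mv\|^2+2\varepsilon(Mv)^\top\operatorname{Re}\Delta v+\varepsilon^2v^\top\Xi v. \tag{17}$$
Apply the minimax theorem to the function $\operatorname{tr}\big(X(\Xi-C\Lambda\sum_h\pi_h\Sigma_h^{-1})\big)$, over $X\succeq0$ of unit trace and probability vectors $\pi$. By (16), its max–min is nonpositive. So $\Xi\preceq C\Lambda\sum_h\pi_h^\star\Sigma_h^{-1}$ for some $\pi^\star$. With (17), this proves (b).

For (a), fix $a=(a_h)_h$ in the range of $M$ with $\|a\|\le1$, and fix $v$ with $|v|_*\le1$. Then $\sum_h\|a_h\|\le\sqrt H$. By (10) and a Chernoff bound, with probability at least $1-2e^{-s}$,
$$|a^\top\operatorname{Re}\Delta v|\lesssim\sqrt He^{-\ell}+\sqrt s.$$
The range of $M$ has dimension at most $k\le n_x$. Taking $s=Cd$ and using (F3) gives, for all $v$,
$$|(Mv)^\top\operatorname{Re}\Delta v|\lesssim\sqrt\Lambda\,\|Mv\|\,|v|_*.$$
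Also, (16) with $X=vv^\top$ gives $|v^\top\Xi v|\lesssim\Lambda|v|_*^2$. By (17) and the AM–GM inequality, $v^\top\hat Gv\ge\frac12\|Mv\|^2-C\varepsilon^2\Lambda|v|_*^2$. ∎

**Lemma B.4 (choosing the geometry).** *Problem (3) is convex, and a suitable $\hat\pi$ can be found in $O(H^2)$ projected subgradient steps. Suppose $v^\top\hat Gv\le\lambda v^\top\hat\Omega_{\pi^\star}v$ on a subspace of codimension at most $k$, for some $\lambda>0$ and $\pi^\star$. Then $\mu_{2k}(\hat\pi)\le4e^2\lambda$.*

*Proof.* If $\hat G$ has fewer than $2k$ positive eigenvalues, then $\mu_{2k}\le0$ by Sylvester's law of inertia. Assume otherwise. By eigenvalue interlacing,
$$f(\pi)=\max_{V\in\mathbb R^{n_x\times2k}:\,V^\top\hat GV\succ0}\big[\log\det V^\top\hat GV-\log\det V^\top\hat\Omega_\pi V\big],$$
and the leading eigenvectors attain the maximum. So $f$ is a maximum of convex functions.

At a maximizing $V$, a subgradient has entries $-\gamma_h$, where $\gamma_h=\operatorname{tr}((V^\top\hat\Omega_\pi V)^{-1}V^\top\hat\Omega_hV)\ge0$. These satisfy $\sum_h\pi_h\gamma_h=2k$. On the set $\{\pi:\min_h\pi_h\ge1/(2H)\}$, the subgradient therefore has norm at most $4kH$.

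Averaging a minimizer with the uniform vector moves it into this set, and raises $f$ by at most $2k\log2$. Projected subgradient descent on the set reaches accuracy $k/2$ in $O(H^2)$ steps. This gives (3).

For the last claim, let $\pi'=(\hat\pi+\pi^\star)/2$. Then $\hat\Omega_{\pi'}\succeq\frac12\hat\Omega_{\hat\pi}$ and $\hat\Omega_{\pi'}\succeq\frac12\hat\Omega_{\pi^\star}$. By the Courant–Fischer theorem, $\mu_j(\pi')\le2\mu_j(\hat\pi)$ for $j\le k$, and $\mu_j(\pi')\le2\lambda$ for $j>k$. Hence
$$-2k\le f(\pi')-f(\hat\pi)\le k\log\frac{4\lambda}{\mu_{2k}(\hat\pi)}.\qquad\blacksquare$$

**Proof of Theorem 3.1.**

*Pre-training.* By Lemma A.2, with probability at least $1-\delta/10$, every source satisfies $\frac23\Sigma_h^{-1}\preceq\hat\Omega_h\preceq2\Sigma_h^{-1}$. Work on this event and the event of Lemma B.3.

Lemmas B.3(b) and B.4 give $\mu_{2k}(\hat\pi)\le C\varepsilon^2\Lambda$. The kernel of $\hat\Phi$ is spanned by the remaining generalized eigenvectors. On this kernel,
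$$v^\top\hat Gv\le C\varepsilon^2\Lambda\,v^\top\hat\Omega_{\hat\pi}v\le2C\varepsilon^2\Lambda|v|_*^2.$$
Lemma B.3(a) now yields
$$\|Mv\|^2\lesssim\varepsilon^2\Lambda|v|_*^2\qquad\text{for all }v\in\ker\hat\Phi. \tag{18}$$

*Approximation error.* Write $\Sigma=\Sigma_{H+1}$ and $K=K^{(H+1)}$. Let the columns of $U$ be an orthonormal basis of the range of $\Sigma^{1/2}\hat\Phi^\top$, and put $R=K\Sigma^{1/2}(I-UU^\top)$.

If $y$ is a unit vector with $U^\top y=0$, then $v=\Sigma^{1/2}y$ lies in $\ker\hat\Phi$. By Definition 3.1, it also satisfies $|v|_*^2\le1/c$. Since $K=WM$, (18) gives
$$\|R\|_F^2\le\|W\|_F^2\,\|M\Sigma^{1/2}(I-UU^\top)\|^2\lesssim\|W\|_F^2\,\varepsilon^2\Lambda/c. \tag{19}$$

*Fine-tuning.* Condition on the source data, so that $U$ and $R$ are fixed. Let $\mathbf X$ and $\mathbf Z$ have the target samples $\tilde x_t^\top$ and $z_t^\top$ as rows, and put $\mathbf Y=\mathbf XU$. Solving (1),
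$$(\hat K-K)\Sigma^{1/2}=-R+(R\mathbf X^\top+\mathbf Z^\top)\mathbf Y(\mathbf Y^\top\mathbf Y)^{-1}U^\top.$$
Apply Lemma A.2 to $U$, and to the row space of $R$, which has dimension at most $k$. With probability at least $1-\delta/5$,
$$\tfrac{n_2}2I\preceq\mathbf Y^\top\mathbf Y\preceq\tfrac{3n_2}2I,\qquad\|\mathbf XR^\top\|_F^2\le\tfrac{3n_2}2\|R\|_F^2.$$
On this event,
$$\mathrm{ER}(\hat K)\lesssim\|R\|_F^2+\|\mathbf Z^\top\mathbf Y\|_F^2/n_2^2. \tag{20}$$

Fix $V\in\mathbb R^{n_u\times2k}$ with $\|V\|_F\le1$. Each $z_t$ is independent of $x_t$ and the past, so for every real $\theta$,
$$\mathbb E\exp\big(\theta\langle V,\mathbf Z^\top\mathbf Y\rangle-\tfrac12\theta^2\sigma^2\|\mathbf YV^\top\|_F^2\big)=1.$$
Thus the probability that $\mathbf Y^\top\mathbf Y\preceq\frac32n_2I$ and $\langle V,\mathbf Z^\top\mathbf Y\rangle>\sigma\sqrt{3n_2s}$ both hold is at most $e^{-s}$. By (F3), outside a further event of probability $\delta/10$,
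$$\|\mathbf Z^\top\mathbf Y\|_F^2\lesssim\sigma^2n_2\,(kn_u+\log(1/\delta)).$$
Inserting this and (19) into (20) proves (4). The failure probabilities sum to at most $9\delta/10$. ∎

## C Bounding the Tracking Error

**Proof of Theorem 3.2.** Put $E=\hat K-K^{(H+1)}$ and $y[t]=E\hat x[t]$. Subtracting the two recursions gives
$$\hat x[t]-x_\star[t]=\sum_{s<t}A_{H+1}^{t-1-s}By[s],\qquad y[t]=Ex_\star[t]+\sum_{s<t}EA_{H+1}^{t-1-s}By[s]. \tag{21}$$
The kernel of the second convolution satisfies
$$\sum_j\|EA_{H+1}^jB\|\le g\|E\Sigma_{H+1}^{1/2}\|\le g\sqrt{2\,\mathrm{ER}(\hat K)}\le\tfrac12.$$
Hence $\max_{t<T}\|y[t]\|\le2\max_{t<T}\|Ex_\star[t]\|$, and so
$$\max_{t\le T}\|\hat x[t]-x_\star[t]\|\le2\mathcal J_B\max_{t<T}\|Ex_\star[t]\|.$$
Each $Ex_\star[t]$ is a centered Gaussian vector with mean square $2\,\mathrm{ER}(\hat K)$. Now (F4) and a union bound give the high-probability claim. The same argument in the norm $(\mathbb E\|\cdot\|^2)^{1/2}$, for arbitrary $T$, gives the mean-square claim.

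For stability, use (21) with no noise and any initial state. Summing over $t$ gives $\sum_t\|y[t]\|\le2\sum_t\|Ex_\star[t]\|<\infty$. The first identity in (21) then shows that $\hat x[t]\to0$.

Finally, $\Sigma_{H+1}^{-1/2}A_{H+1}^tB=\tilde A^t\Sigma_{H+1}^{-1/2}B$, so (8) gives $g\le\tau_{H+1}/\sigma$. The other bounds on the gains follow from submultiplicativity. ∎

## D Tightness of the Rate

**Proof of Theorem 3.3.**

*The system.* Let $p=n_x-n_u\ge n_x/2$, and split $x=(x',x'')\in\mathbb R^p\times\mathbb R^{n_u}$. Take
$$A=0,\qquad B=\begin{bmatrix}0\\I\end{bmatrix},\qquad\Sigma_w^{(H+1)}=I,\qquad\Sigma_w^{(h)}=\operatorname{diag}(cI,\vartheta I)\quad(h\le H).$$
All experts will act on $x'$ only, and we identify them with $n_u\times p$ matrices. Then $A_h^2=0$ and $A_hB=0$. So $\tau_h\le2$ by (8), and $\mathcal J_B=1$. The identity $\hat x[1]-x_\star[1]=B(\hat K-K^{(H+1)})x[0]$ gives the claim about tracking.

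Every $\Sigma_h$ is block diagonal. Its upper block is $cI$ for a source and $I$ for the target. We use finitely many target controllers, so a large fixed $\vartheta$ makes the coverage exactly $c$.

The pairs $(x'[t],u[t])$ are i.i.d. regression samples, and $x''[t+1]=u[t]+w''[t]$. A stationary trajectory can therefore be simulated from $T+1$ such pairs, without knowing the controller. It suffices to treat a learner with $2n_1$ i.i.d. pairs per source and $2n_2$ for the target.

*Assouad's argument.* Suppose each $\theta\in\{\pm1\}^J$ indexes a distribution over admissible instances, in which $J$ fixed entries of the target equal $a\theta$. Suppose also that flipping one sign changes the law of the data by at most $1/2$ in total variation.

Estimate $\theta$ by the signs of the corresponding entries of $\hat K$. For uniform $\theta$, each sign is wrong with probability at least $1/4$. The number of errors is at most $J$ and has mean at least $J/4$. It therefore reaches $J/8$ with probability at least $1/7$. So on some instance,
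$$\mathbb P\big(\mathrm{ER}(\hat K)\ge Ja^2/16\big)\ge1/7. \tag{22}$$

Flipping a target entry of size $a$ costs $4n_2a^2/\sigma^2$ in KL divergence. Flipping a source entry of size $a'$ costs $4cn_1a'^2/\sigma^2$. We use three families. All matrices are padded with zeros, and $\alpha=1/100$. To bound $\|W\|$ it suffices to exhibit one solution of $K^{(H+1)}=W'M$, since $W=W'MM^\dagger$.

*Family 1: the target term.* Let $\theta\in\{\pm1\}^{n_u\times k}$, $K^{(H+1)}=a\theta$ and $M=a'I_k$. Take $a^2=\alpha\sigma^2/n_2$, and take $a'$ so large that $\|W\|^2\le\nu/H$. A flip costs $4\alpha$. Pinsker's inequality and (22) give a lower bound of order $\sigma^2kn_u/n_2$.

*Family 2: the source term.* Let $\theta\in\{\pm1\}^{r\times p}$, $K^{(H+1)}=a\theta$ and $M=a'\theta$, with
$$a^2=\alpha\sigma^2\min\Big\{\frac{\nu}{cHn_1},\frac1{n_2}\Big\},\qquad a'^2=\frac{Ha^2}{\nu}.$$
Then $\|W\|^2\le\nu/H$, and a flip costs at most $8\alpha$. So (22) holds with $J=rp$. Together with Family 1, this proves (7) when $m<128p$.

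*Family 3: many tasks.* Let $m\ge128p$. Take $\theta\in\{\pm1\}^{r\times p}$, $K^{(H+1)}=a\theta$ and $M=a'\mathbf G\theta$, where $\mathbf G\in\mathbb R^{m\times r}$ has independent standard Gaussian entries. Set
$$a^2=\alpha\sigma^2\min\Big\{\frac{\nu\sqrt{m/p}}{cHn_1},\frac1{n_2}\Big\},\qquad a'^2=\frac{4Ha^2}{\nu m}\le\frac{4\alpha\sigma^2}{cn_1\sqrt{mp}}.$$
If $\sigma_{\min}(\mathbf G)\ge\sqrt m/2$, then $W'=(a/a')\mathbf G^\dagger$ shows that the instance is admissible. Davidson and Szarek (2001) prove that $\mathbb P(\sigma_{\min}(\mathbf G)\le\sqrt m-\sqrt r-t)\le e^{-t^2/2}$. As $r\le p\le m/128$, admissibility fails with probability at most $e^{-m/32}\le e^{-4}$.

First average over the unconditioned $\mathbf G$. Given the design matrices, the $m$ source response vectors are independent centered Gaussians. Each has covariance
$$V_\theta=\sigma^2I+a'^2\mathbf X\theta^\top\theta\mathbf X^\top,$$
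where $\mathbf X\in\mathbb R^{2n_1\times p}$ is the design of its task.

Let $\theta'$ differ from $\theta$ in one sign. The matrix $Q=\theta^\top\theta-\theta'^\top\theta'$ has zero diagonal, and $\|Q\|_F^2\le8p$. The entries of $\mathbf X$ are independent $\mathcal N(0,c)$, so
$$\mathbb E\|\mathbf XQ\mathbf X^\top\|_F^2=c^2\,2n_1(2n_1+1)\|Q\|_F^2\le48c^2n_1^2p.$$
The sum of the two KL divergences between $\mathcal N(0,V_\theta)$ and $\mathcal N(0,V_{\theta'})$ equals
$$\tfrac12\|V_\theta^{-1/2}(V_\theta-V_{\theta'})V_{\theta'}^{-1/2}\|_F^2\le\frac{a'^4}{2\sigma^4}\|\mathbf XQ\mathbf X^\top\|_F^2.$$
Including the target data, a flip costs at most
$$\frac{24\,mp\,c^2n_1^2a'^4}{\sigma^4}+4\alpha\le384\alpha^2+4\alpha<\frac18.$$
The total variation distance is thus at most $1/4$. Conditioning $\mathbf G$ on $\sigma_{\min}(\mathbf G)\ge\sqrt m/2$ adds at most $2e^{-4}$. So (22) holds with $J=rp$.

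Taking the largest of the three lower bounds proves (7). ∎

**Proof of Remark 3.1.** Use the same system. Let the only nonzero source row be the first row of $K^{(1)}$, equal to $a'\theta^\top$ with $\theta$ uniform on the unit sphere of $\mathbb R^p$. Set $K^{(H+1)}=\sqrt{\nu/H}\,K^{(1)}$, and choose $\vartheta$ large in terms of $a'$.

If $2(n_1+n_2)<p$, some unit vector $v$ is orthogonal to every sample $x'$ of these two tasks. Choose it as a function of those samples, so that it is independent of $\theta$. Reflecting $\theta$ along $v$ preserves both the prior and the likelihood. Given the data and $|v^\top\theta|$, the sign of $v^\top\theta$ is therefore uniform. Hence, with conditional probability at least $1/2$,
$$\mathrm{ER}(\hat K)\ge\frac{\nu a'^2(v^\top\theta)^2}{2H}.$$
The variable $v^\top\theta$ is almost surely nonzero, and its law does not depend on $a'$. Letting $a'\to\infty$ proves the claim. ∎
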